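\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\lab}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Approximating Equilibria of Two First-Price Auctions for Complements on a Bid Grid Is PPAD-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the equilibrium that \citet{shin} proved to exist in simultaneous first-price auctions for complements can be computed. We take Shin's own example: two bidders, two goods, i.i.d.\ values, bid increment $1/n$, fair tie-breaking, and additive utility plus a bonus for winning both goods. The bonus is one increment, and the value density, which is positive and piecewise constant, is part of the input. For every fixed $\kappa>0$, ignoring the bonus gives a $(1+\kappa)/n$-equilibrium in polynomial time. We show that finding an $n^{-1-\kappa}$-equilibrium is PPAD-complete, even if mixed, asymmetric and non-monotone strategies are allowed.
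\end{abstract}

\section{Introduction}

This paper gives a lower bound for the model of \citet{shin}, in which two bidders compete for two complementary goods in separate first-price auctions with a finite grid of bids. Shin proves that a monotone pure-strategy equilibrium exists, and offers the model as a tractable basis for applied work. The proof rests on the fixed point method of \citet{reny} and does not say how to find the equilibrium. Since the bidders are symmetric, their values are independent and their best replies are monotone, one might expect a constructive proof. We show that finding an equilibrium is as hard as finding a Nash equilibrium of an arbitrary bimatrix game, that is, PPAD-hard \citep{dgp,cdt}.

The result holds for the example that Shin uses to illustrate the model, additive values plus a constant bonus for winning both goods. The bonus need only equal the bid increment $1/n$. Bidders who ignore it lose at most about $1/n$, and we prove that the exponent in this guarantee cannot be improved in polynomial time, unless all of PPAD can be solved in polynomial time. The same construction gives auctions with $2^{n^{\Omega(1)}}$ monotone equilibria, and shows that it is NP-hard to decide whether a given set of types uses a given bid with probability at least one half in some equilibrium. These are worst-case results over the value distribution.

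Two branches of research are close to ours. The first concerns equilibrium with synergies. \citet{kr} study simultaneous auctions with one-dimensional types. \citet{gkss} extend Shin's theorem to many bidders and objects with supermodular valuations, and treat continuous bids when there is one global bidder or tie-breaking is endogenous. These papers do not address complexity.

The second branch concerns computation. For one first-price auction with a growing number of bidders, PPAD-hardness is known under subjective priors \citep{fghlp}, under a specially designed tie-breaking rule \citep{cp}, and under correlated values \citep{ccc}. \citet{caip} prove PP-hardness for simultaneous second-price auctions with many objects. In contrast, \citet{fghk} give a polynomial-time algorithm, with exponentially small error, for one first-price auction with continuous i.i.d.\ values and discrete bids. Their algorithm solves our auction when the bonus is zero. They also show that, with discrete values, it is NP-hard to decide whether two i.i.d.\ bidders have an approximate \emph{pure} equilibrium; that result does not apply to mixed equilibria or to atomless values, for which existence is guaranteed. Our lower bound needs only two bidders, two objects, one common value distribution and fair coins.

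We borrow three devices. Following \citet{cp}, we put most of the probability near zero and encode variables in rare types. Following \citet{fghk}, we use the fact that a two-bidder auction with rare positive values is nearly a zero-sum game. We also use matching-pennies gadgets, in the tradition of \citet{dgp}. The new step is to use the synergy to create types that must raise both bids or neither. In a single auction, the zero-sum structure appears after each type's payoff is divided by its value. A type that moves both bids has two values, and no one divisor serves for both. We use this discrepancy to implement an arbitrary payoff matrix.

Section 2 describes the environment and states the theorems. Section 3 proves the simulation theorem, and Section 4 derives the lower bounds from it. Section 5 discusses what remains open.

\section{Simultaneous first-price auctions with a constant synergy}

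We first specify the auction, denoted $\MM(n,F)$, and then the games that it will simulate. The theorems close the section.

\subsection{Environment}

\begin{description}
\item[Bidder] There are two bidders, $i\in\{1,2\}$. The opponent of $i$ is always called $j$.

\item[Object] There are two objects. Bidder $i$ privately observes a type $x_i=(x_{i1},x_{i2})$. The four values are independent draws from a distribution $F$ on $[0,1]$. The density of $F$ is positive and piecewise constant, with rational breakpoints and heights.

\item[Bid] Each bidder submits a pair of bids from $\{0,\frac1n,\frac2n,\dots,2+\frac1n\}$. Each object goes to its higher bidder, who pays that bid. Ties are settled by independent fair coins.

\item[Utility] A bidder receives the values of the objects won, plus a bonus $1/n$ if both are won, less payments.
\end{description}

This is Shin's example with $\alpha=1/n$, played on Shin's grid.\footnote{Shin's formula withholds the bonus from types with a zero value. These types have probability zero, and the theorems hold under either convention. One may also make the signals uniform by placing $F^{-1}$ inside the utility function, which preserves Shin's assumptions (A1)--(A3).}

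\subsection{Approximate equilibrium}

Let $h(t)$ equal $1$, $\frac12$ or $0$ as $t$ is positive, zero or negative. If the opponent's bid $b'$ has distribution $\mu$, put
\[
Q_1(b_1)=\mathbb E\,h(b_1-b_1'),\quad Q_2(b_2)=\mathbb E\,h(b_2-b_2'),\quad Q_3(b)=\mathbb E[h(b_1-b_1')h(b_2-b_2')].
\]
A type $x=(x_1,x_2)$ that bids $b$ expects
\begin{equation}\label{V}
V(b;x)=Q_1(b_1)(x_1-b_1)+Q_2(b_2)(x_2-b_2)+\tfrac1nQ_3(b).
\end{equation}
Its \emph{regret} is $\max_{\tilde b}V(\tilde b;x)-V(b;x)$. A pair of possibly mixed strategies is an \emph{$\varepsilon$-equilibrium} if each bidder's regret, averaged over types and bids, is at most $\varepsilon$. An \emph{equilibrium} is a $0$-equilibrium. In a \emph{monotone pure-strategy equilibrium}, every type makes one bid, that bid has zero regret, and bids are coordinatewise nondecreasing in types.

In the computational problems, the input is $F$ together with $n$ in unary. A strategy is output as a partition of $[0,1]^2$ into rational convex polygons, with a rational lottery over bids for each polygon.

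\begin{definition}
A \emph{box game} $\Gamma$ of dimension $d$ is given by a rational matrix $M\in[-1,1]^{d\times d}$ and a rational vector $\theta\in[-1,1]^d$. Player $i\in\{1,2\}$ chooses $y^i\in[-1,1]^d$ and receives $y^i\cdot g^i$, where $g^i=\theta+My^j$. The profile is a \emph{$\delta$-equilibrium} if $|g^i_r|-y^i_rg^i_r\le\delta$ for all $i,r$. It is \emph{$\delta$-strict} if $y^i_r\in\{-1,1\}$ and $y^i_rg^i_r\ge\delta$ for all $i,r$.
\end{definition}

\begin{theorem}\label{sim}
There is an absolute constant $C$ with the following property. Let $\Gamma$ be a box game of dimension $d$, let $0<\delta\le1$, and let $N\ge C(d^2+1/\delta)$ and $n\ge3N^{12}$ be integers. In time polynomial in $n$ and the size of $\Gamma$, one can construct a distribution $F$, rectangles $R_1,\dots,R_d\subset[0,1]^2$ and bid pairs $\hat b_1,\dots,\hat b_d$ such that the numbers
\begin{equation}\label{read}
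y^i_r=2\Pr(i\text{ bids }\hat b_r\mid x_i\in R_r)-1
\end{equation}
have two properties.
\begin{enumerate}
\item[(a)] In every $N^{-192}/(2n)$-equilibrium of $\MM(n,F)$, they form a $\delta$-equilibrium of $\Gamma$.
\item[(b)] For every $\delta$-strict profile of $\Gamma$, there is an exact monotone pure-strategy equilibrium of $\MM(n,F)$ in which they are within $\delta$ of that profile in each coordinate.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{hard}
Fix a rational $\kappa>0$. Finding an $n^{-1-\kappa}$-equilibrium of $\MM(n,F)$ is PPAD-complete. A $(1+\kappa)/n$-equilibrium in monotone pure strategies can be found in polynomial time.
\end{theorem}

The hardness carries over to every more demanding notion of approximate equilibrium, such as one that requires monotone pure strategies or small regret for every type. The second sentence of Theorem \ref{hard} is a direct consequence of \citet{fghk}. We include it because it shows that the exponent in the first is best possible.

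\begin{theorem}\label{many}
(a) For infinitely many $n$, some auction $\MM(n,F)$ has $2^{\Omega(n^{1/24})}$ monotone pure-strategy equilibria, no two of which agree almost everywhere.

(b) Given $\MM(n,F)$, a rectangle $R$ and a bid pair $\hat b$, it is NP-hard to decide whether some equilibrium has $\Pr(1\text{ bids }\hat b\mid x_1\in R)\ge\frac12$. The same holds for monotone pure-strategy equilibria.
\end{theorem}

\section{Proof of Theorem 1}

Throughout this section we measure money in bid increments. Bids are then the integers $0,\dots,2n+1$, values lie in $[0,n]$, and the coefficient of $Q_3$ in \eqref{V} is $1$. Set
\[
K=6d^2+6d,\qquad \gamma=N^{-7},\qquad \rho=N^{-12},\qquad m=\rho^4,\qquad \Lambda=\frac{m^2}{4\rho}.
\]
All constants in $O(\cdot)$ are absolute and do not depend on $C$. We take $C$ large enough that $K\le N$, that $2+d^2\le N/2$, and that $N$ exceeds any absolute constant needed below. The norm $\|\cdot\|$ on bid distributions is the $\ell_1$ norm.

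We first rewrite $\Gamma$ as a game in which the variables interact only through adjacent bids. We then realize that game in an auction with finitely many values, and finally spread the values out to obtain $F$.

\subsection{A network of switches}

\emph{Step} $k$ is the passage from bid $k$ to bid $k+1$. A \emph{switch} is a pair of steps $e=(k,l)$. It will correspond to a type that chooses between the bids $(k,l)$ and $(k+1,l+1)$. Each switch has a weight $w_e$ and an offset $\theta_e$, and there are two kinds.

For $r=1,\dots,d$, let $z_r=6d^2+2d+4r-2$. The \emph{main switch} $r$ is $(6d^2+2r-1,\,z_r)$. It has weight $1$ and offset $\theta_r$.

Assign to each ordered pair $(r,s)\in\{1,\dots,d\}^2$ its own number $p=p_{rs}\in\{0,6,\dots,6d^2-6\}$, and choose $\sigma\in\{-1,1\}$ with $M_{rs}=-\sigma|M_{rs}|$. The four \emph{links} of this pair are the switches
\[
e_1=(p+1,z_s+1),\quad e_2=(p+2,z_r+\sigma),\quad e_3=(p+4,z_r+\sigma),\quad e_4=(p+5,z_s+1).
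\]
They have weight $N$ and offset $0$.

There are at most $N$ switches. Every switch $(k,l)$ satisfies
\begin{equation}\label{gap}
1\le k<6d^2+2d<l<K.
\end{equation}
For $1\le k\le K$, define the nonincreasing sequence
\[
\bar c_k=1+\sum_{(r,s):\,p_{rs}+1\ge k}|M_{rs}|\ \in[1,1+d^2].
\]

\begin{definition}
A \emph{state} $Y$ assigns to each switch a number $Y_e\in[-w_e,w_e]$. We write $y_r$ for its entry at main switch $r$. Let $S_k$ be the sum of $Y_e$ over the switches that have $k$ as one of their two steps. The \emph{gain} of the switch $e=(k,l)$ is
\[
G_e(Y)=\theta_e+\frac{S_{k-1}-S_{k+1}}{\bar c_k}+\frac{S_{l-1}-S_{l+1}}{\bar c_l}.
\]
\end{definition}

\begin{lemma}\label{net}
Suppose two states $Y^1,Y^2$ satisfy
\begin{equation}\label{link}
w_e|G_e(Y^j)|-Y^i_eG_e(Y^j)\le\zeta
\end{equation}
for both $i$ and every link $e$. Then $|G_r(Y^j)-(\theta+My^j)_r|\le8d^2\zeta$ for both $j$ and every main switch $r$.
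\end{lemma}

\begin{proof}
Fix $(r,s)$ and index its links by $1,\dots,4$. Put $c=\bar c_{p+2}=\bar c_{p+4}=\bar c_{p+5}$ and $c'=\bar c_{p+1}=c+|M_{rs}|$. Define target values
\[
Y_1^*=-\sigma cy_r,\qquad Y_2^*=c'y_s,\qquad Y_3^*=-cy_s,\qquad Y_4^*=\sigma cy_r.
\]
Each has absolute value at most $N/2$. No switch uses the steps $p$, $p+3$, $p+6$, $z_r\pm2$ or $z_s\pm2$, and $\bar c_k=1$ for $k>6d^2$. Hence
\[
G_{e_1}=-\frac{Y_2-Y_2^*}{c'},\quad G_{e_2}=\frac{Y_1-Y_1^*}{c},\quad G_{e_3}=-\frac{Y_4-Y_4^*}{c},\quad G_{e_4}=\frac{Y_3-Y_3^*}{c}.
\]
Let $\xi=Y^i_1-Y_1^*(y^i)$ and $\chi=Y^j_2-Y_2^*(y^j)$. Condition \eqref{link}, for player $i$ at $e_1$ and player $j$ at $e_2$, gives
\[
N|\chi|+Y^i_1\chi\le c'\zeta,\qquad N|\xi|-Y^j_2\xi\le c\zeta.
\]
Add these and use $Y^i_1\chi-Y^j_2\xi=Y_1^*(y^i)\chi-Y_2^*(y^j)\xi$. The result is $\frac N2(|\xi|+|\chi|)\le N\zeta$. The same argument applies to $e_3,e_4$. Thus, in both states, every link is within $2\zeta$ of its target.

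The gain of main switch $r$ is $\theta_r+S_{z_r-1}-S_{z_r+1}$. At their targets, the links of $(r,s)$ add $Y_1^*+Y_4^*=0$ to $S_{z_s+1}$ and $Y_2^*+Y_3^*=|M_{rs}|y_s$ to $S_{z_r+\sigma}$. They therefore add $M_{rs}y_s$ to the gain of main switch $r$, and nothing to that of any other main switch. Each of the $4d^2$ links contributes an error of at most $2\zeta$.
\end{proof}

\subsection{An auction with finitely many values}

Put $c_k=\bar c_k+\gamma(K-k)$ for $1\le k\le K$, and $c_k=0$ for $k>K$. Then $1\le c_k\le N/2$ and $c_k-c_{k+1}\ge\gamma$ for $k\le K$. The alternating sums $a_k=2(c_k-c_{k+1}+c_{k+2}-\cdots)$ satisfy $0<a_k\le N$ for $k\le K$, vanish for $k>K$, and obey
\begin{equation}\label{ac}
\tfrac12(a_k+a_{k+1})=c_k\qquad(k\ge1).
\end{equation}

In the \emph{finite auction}, each of the four values is determined by an independent draw of a \emph{label}.
\begin{itemize}
\item The \emph{regular label} $t\in\{1,\dots,K\}$ has probability $\rho a_t$ and value $1/(\rho\phi_t)$, where $\phi_t=c_t+\gamma/2$.
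\item Each switch $e=(k,l)$ has two \emph{special labels}: $\lab kl$, with probability $mw_e$, and $\lab lk$, with probability $m$. Their values are set in \eqref{value} below.
\item The label $0$ has value $0$ and the remaining probability.
\end{itemize}
Regular labels have total probability at most $\rho N^2$, and special labels at most $2mN^2$. Note that
\begin{equation}\label{sep}
c_k-\phi_t\ge\gamma/2\quad(1\le k<t),\qquad c_k-\phi_t\le-\gamma/2\quad(k\ge t).
\end{equation}

\begin{definition}
A pair of bids is \emph{prescribed} for a type if it obeys the following rules on both objects. With label $0$, bid $0$. With regular label $t$, bid $t$. With special label $\lab kl$, bid $k+1$ if one's bid on the other object exceeds $l$, and bid $k$ otherwise.
\end{definition}

A type with at most one special label has exactly one prescribed pair. Consider a type $(\lab kl,\lab{k'}{l'})$. Its second bid is $k'$ or $k'+1$. If $k'\ne l$, this determines the first bid, and hence the second. The case $k\ne l'$ is symmetric. The only types left are those of the form $(\lab kl,\lab lk)$. Each has two prescribed pairs, the \emph{low} pair $(k,l)$ and the \emph{high} pair $(k+1,l+1)$. We call such a type the \emph{switch type} $e$ if $e=(k,l)$ is a switch, and a \emph{mirror type} if $e=(l,k)$ is. In both cases its probability is $m^2w_e$.

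Let $\mu^0$ be the bid distribution that results when all bids are prescribed and all switch and mirror types use their two pairs with equal probability. It is symmetric in the objects, and it does not depend on the values of the labels.

Against a bid distribution $\mu$, let $D_\mu(v;k,l)$ be the gain from changing the bid $(k,l)$ to $(k+1,l)$ when the first value is $v$. Put $q_\mu(k)=Q_1(k+1)-Q_1(k)=\frac12\mu(b_1'\in\{k,k+1\})$. From \eqref{V},
\begin{align}
D_\mu(v;k,l)&=q_\mu(k)(v-k-1)-Q_1(k)+Q_3(k+1,l)-Q_3(k,l),\label{D}\\
D_\mu(v;k,l+1)-D_\mu(v;k,l)&=\tfrac14\,\mu(\{k,k+1\}\times\{l,l+1\})\ \ge0.\label{super}
\end{align}
Here and below, the statements for object 2 follow by exchanging the objects.

If $\lab kl$ is either special label of the switch $e$, we define its value $v$ by the linear equation
\begin{equation}\label{value}
D_{\mu^0}(v;k,l)+D_{\mu^0}(v;k,l+1)=\Lambda\theta_e.
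\end{equation}
The solution is unique because $q_{\mu^0}(k)\ge\rho c_k>0$.

We record some estimates. Let $\tau=1-\mu(0,0)$. The difference of the $Q_3$ terms in \eqref{D} lies in $[0,q_\mu(k)]$. For $k\ge1$ we also have $1-Q_1(k)\le\tau$ and $q_\mu(k)\le\tau/2$, so
\begin{equation}\label{rem}
-\tfrac12(k+1)\tau\le D_\mu(v;k,l)-\bigl(q_\mu(k)v-1\bigr)\le\tau .
\end{equation}
Under $\mu^0$ we have $\tau=O(\rho N^2)$ and, by \eqref{ac},
\begin{equation}\label{q0}
q_{\mu^0}(k)=\rho c_k+O(mN^2)\qquad(k\ge1).
\end{equation}
Equation \eqref{value} therefore gives $q_{\mu^0}(k)v=1+O(\rho N^3)$. Write $\phi=1/(\rho v)$ for the value $v$ of any nonzero label. Then
\begin{equation}\label{phi}
\phi=c_k+O(N^{-8})\qquad\text{for the label }\lab kl.
\end{equation}
In particular, every nonzero label has $\frac12\le\phi\le N$, so its value lies in $[N^{11},2N^{12}]$ and is less than $n$.

Now let $\mu$ be any bid distribution with $\tau=O(\rho N^2)$. For a nonzero label, \eqref{rem} gives
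\begin{equation}\label{step}
\phi\,D_\mu(v;k,l)=q_\mu(k)/\rho-\phi+O(N^{-8})\qquad(1\le k\le K),
\end{equation}
and the same relation with $\le$ for $k>K$. Since $\mu(0,0)\ge\frac34$ and $Q_3\le Q_1$, we also have
\begin{equation}\label{zero}
\begin{aligned}
V(0,l)-V(k,l)&\ge Q_3(0,l)\ge\tfrac3{16}&&\text{if the first label is $0$ and $k\ge1$},\\
V(1,l)-V(0,l)&\ge\tfrac34(v-1)-\tfrac12v\ge1&&\text{if the first label is nonzero}.
\end{aligned}
\end{equation}

\subsection{Strict optimality of the prescribed bids}

\begin{lemma}\label{strict}
If $\|\mu-\mu^0\|\le\rho^3/20$, then for every type of the finite auction, every pair of bids that is not prescribed has regret at least $\rho^2/4$ against $\mu$.
\end{lemma}

\begin{proof}
Suppose the rule is violated on object 1. We find a change of the first bid that gains at least $\rho^2/4$. If the label is $0$, or if the label is nonzero and the bid is $0$, use \eqref{zero}.

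By \eqref{q0}, $q_\mu(k)/\rho=c_k+O(\rho^2)$ for all $k\ge1$. For a regular label $t$, \eqref{sep} and \eqref{step} show that moving a positive bid one step toward $t$ gains at least $\gamma/(4N)\ge\rho^2/4$. For a special label $\lab kl$, \eqref{phi} and \eqref{step} give the same gain from moving a positive bid outside $\{k,k+1\}$ one step toward that set.

It remains to compare $k$ with $k+1$ for the label $\lab kl$. Types with two regular labels alone give
\[
\mu^0(\{k,k+1\}\times\{l,l+1\})\ge4\rho^2c_kc_l\ge4\rho^2.
\]
By \eqref{super} and \eqref{value}, $D_{\mu^0}(v;k,l')$ is at least $(\rho^2-\Lambda)/2$ for $l'>l$, and at most $-(\rho^2-\Lambda)/2$ for $l'\le l$. By \eqref{D}, $D_\mu(v;k,l')$ is the expectation under $\mu$ of a function bounded in absolute value by $2/\rho$. Replacing $\mu^0$ by $\mu$ thus changes it by at most $\rho^2/10$. Since $\Lambda=\rho^7/4$, a margin of $\rho^2/4$ remains.
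\end{proof}

The labels have distinct values. Indeed, if $l<l'$, the proof shows that $D_{\mu^0}(\,\cdot\,;k,l')$ has opposite signs at the values of $\lab kl$ and $\lab k{l'}$. All other pairs of nonzero labels are separated by \eqref{sep} and \eqref{phi}.

\subsection{Bids in an approximate equilibrium}

Lemma \ref{strict} is local. The next lemma rules out approximate equilibria far from $\mu^0$, including asymmetric ones.

\begin{lemma}\label{global}
In every $m^4$-equilibrium of the finite auction, each bidder's bid distribution $\mu_i$ satisfies $\|\mu_i-\mu^0\|\le\rho^3/20$, and each bidder makes a prescribed bid with probability at least $1-m^3$.
\end{lemma}

\begin{proof}
\emph{Zero values.} The type $(0,0)$ has probability $\pi=1-O(\rho N^2)$. Let $u_i$ be the probability that this type of bidder $i$ bids $(0,0)$. Suppose both bidders have this type. If both bid $(0,0)$, their expected payoffs sum to $\frac12$. If the two prices sum to $1$, one object is allocated by a coin, and the payoffs sum to $-\frac12$. If the prices sum to more, the payoffs sum to at most $-1$. By deviating to $(0,0)$, bidder $i$ would receive $u_j/4$. The two gains from deviating therefore sum to at least
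\[
\frac{u_1+u_2}4-\frac{u_1u_2}2+\frac{1-u_1u_2}2\ \ge\ \frac{1-u_1u_2}2 .
\]
Against any other type of opponent the deviation loses at most $1$. Hence
\[
2m^4\ge\pi\Bigl[\pi\,\frac{1-u_1u_2}2-2(1-\pi)\Bigr].
\]
It follows that $1-\mu_i(0,0)=O(\rho N^2)$ for both $i$, so \eqref{step} and \eqref{zero} apply. By \eqref{zero}, there is probability only $O(m^4)$ that a zero label makes a positive bid or that a nonzero label bids zero.

\emph{Regular labels.} Consider object 1. For $k\ge1$, let $\rho\,\nu_i(t,k)$ be the probability that bidder $i$ has regular label $t$ and $\max\{b_{i1},1\}=k$. Then $\sum_k\nu_i(t,k)=a_t$. Put $\beta_i(k)=\sum_t\nu_i(t,k)$. For vectors indexed by the positive bids, write
\[
H_\beta(k)=\sum_{k'}\beta(k')h(k-k'),\qquad W(\beta,\beta')=\sum_k\beta(k)H_{\beta'}(k).
\]
For $k\ge1$, bidder $i$ faces $Q_1(k)=\Pr(\text{label }0)+\rho H_{\beta_j}(k)+O(mN^2)$.

Take a type and bid counted in $\nu_i(t,k)$, and replace the first bid by $t$. Summing \eqref{step} over the steps between $k$ and $t$ shows that $\phi_t$ times the gain is at least
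\[
H_{\beta_j}(t)-H_{\beta_j}(k)-\phi_t(t-k)-O(N^{-8})|t-k|-O(mN^2/\rho).
\]
Steps above $K$ are crossed only downward, so the one-sided form of \eqref{step} suffices for them. If the original bid was $0$, the gain is larger still, by \eqref{zero}. Each gain is at most the regret, $\phi_t\le N$, and $\nu_i$ has total mass at most $N^2$. Consequently,
\begin{equation}\label{sum}
\sum_{i,t,k}\nu_i(t,k)\Bigl[H_{\beta_j}(t)-H_{\beta_j}(k)-\phi_t(t-k)-\tfrac\gamma4|t-k|\Bigr]\le O(mN^4/\rho).
\end{equation}

The vectors $a,\beta_1,\beta_2$ have the same total mass $A$, so $W(\beta,\beta')+W(\beta',\beta)=A^2$ for any two of them, equal or not. This gives
\[
\sum_i\bigl[W(a,\beta_j)-W(\beta_i,\beta_j)\bigr]=\sum_i\bigl[W(a,a)-W(\beta_i,a)\bigr].
\]
In other words, replacing $H_{\beta_j}$ by $H_a$ does not change the left side of \eqref{sum}. By \eqref{ac}, $H_a(k+1)-H_a(k)=c_k$. By \eqref{sep}, then,
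\[
H_a(t)-H_a(k)-\phi_t(t-k)\ge\tfrac\gamma2|t-k|.
\]
We conclude that $\rho\sum_{i,t,k}\nu_i(t,k)|t-k|=O(mN^4/\gamma)=O(\rho^3/N)$. The same holds for object 2.

\emph{All labels.} We have shown that, with probability $1-O(\rho^3/N)$, a bidder has no special label and makes the prescribed bid. Thus $\|\mu_i-\mu^0\|=O(\rho^3/N)\le\rho^3/20$. Lemma \ref{strict} now bounds the probability of a bid that is not prescribed by $4m^4/\rho^2\le m^3$.
\end{proof}

\subsection{Incentives of the switch types}

A strategy in the finite auction determines a state by
\[
Y_e=w_e\bigl(2\Pr(\text{high pair}\mid\text{switch type }e)-1\bigr).
\]

\begin{lemma}\label{gain}
Suppose the opponent makes a prescribed bid with probability at least $1-m^3$, and has bid distribution $\mu$ and state $Y$. Then $\|\mu-\mu^0\|=O(m^2N^2)$, and for every switch type $e=(k,l)$,
\[
V(k+1,l+1)-V(k,l)=\Lambda\bigl(G_e(Y)+O(N^{-4})\bigr).
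\]
\end{lemma}

\begin{proof}
Replace each bid of the opponent that is not prescribed by a prescribed one, taking the low pair when there is a choice. This leaves $Y$ unchanged and moves $\mu$ by at most $2m^3$. The resulting distribution is obtained from $\mu^0$ by moving the signed mass $m^2Y_{e'}/2$ from the low pair to the high pair of each switch type $e'$, and by similar moves for the mirror types. This proves the first claim.

A move across step $k'$ on object 1 changes the probability of $\{k,k+1\}$ only when $k'=k\pm1$. By \eqref{gap}, no mirror type makes such a move. Hence
\[
q_\mu(k)-q_{\mu^0}(k)=\tfrac14m^2(S_{k-1}-S_{k+1})+O(m^3).
\]
Let $v=1/(\rho\phi)$ be the value of $\lab kl$. By \eqref{phi}, $1/\phi=1/\bar c_k+O(N^{-6})$. Also $|S_{k-1}-S_{k+1}|\le N^2$. For every $l'$, \eqref{D} now gives
\begin{align*}
D_\mu(v;k,l')-D_{\mu^0}(v;k,l')&=v\bigl(q_\mu(k)-q_{\mu^0}(k)\bigr)+O(m^2N^3)\\
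&=\Lambda\Bigl(\frac{S_{k-1}-S_{k+1}}{\bar c_k}+O(N^{-4})\Bigr).
\end{align*}
The same formula holds on object 2 with $l$ in place of $k$.

There are two ways to pass from $(k,l)$ to $(k+1,l+1)$ by raising one bid at a time. Averaging over them and applying \eqref{value} to both labels shows that the gain against $\mu^0$ is $\Lambda\theta_e$. Adding the two changes just computed proves the lemma.
\end{proof}

\subsection{Atomless values}

Assign to each label the interval that starts at its value and ends at the next larger value of a label, or at $n$ if there is none. Let $\eta=m^4/(4n)$. To draw a value, first draw a label. With probability $1-\eta$, choose the value uniformly from the first fraction $\eta$ of that label's interval. With probability $\eta$, choose it uniformly from the whole interval. After division by $n$, this defines $F$. Its density is positive and piecewise constant, and all its parameters are rational and computable in polynomial time.

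Let $R_r$ be the product of the two intervals of main switch type $r$, and let $\hat b_r$ be its high pair. A strategy in $\MM(n,F)$ induces a strategy in the finite auction, by conditioning on labels. The two strategies have the same bid distribution, and the numbers \eqref{read} are the main entries of the induced state $Y^i$.

\begin{proof}[Proof of (a)]
Measured in increments, the given profile has regret at most $m^4/2$. Rounding both values down to the values of their labels changes the regret of any bid by at most the sum of the two rounding errors. That sum has mean at most $2\eta n=m^4/2$. The induced profile is therefore an $m^4$-equilibrium, and Lemmas \ref{strict}--\ref{gain} apply.

Let $g$ be the gain of bidder $i$'s switch type $e$ from its high pair over its low pair. By Lemma \ref{gain}, $|g|=O(\Lambda N^2)\le\rho^2/4$. By Lemma \ref{strict}, every bid other than the better of these two pairs has regret at least $|g|$. The expected regret of this type is thus at least $(|g|-gY^i_e/w_e)/2$. Since its probability is $m^2w_e$,
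\[
w_e|g|-Y^i_eg\le2m^2=8\rho\Lambda .
\]
Dividing by $\Lambda$ and using Lemma \ref{gain}, we obtain \eqref{link} with $\zeta=O(N^{-3})$ for every switch, main switches included. Lemma \ref{net} gives $G_r(Y^j)=(\theta+My^j)_r+O(N^{-2})$. Hence $(y^1,y^2)$ is an $O(N^{-2})$-equilibrium of $\Gamma$, and so a $\delta$-equilibrium.
\end{proof}

\begin{proof}[Proof of (b)]
Let $(\hat y^1,\hat y^2)$ be $\delta$-strict. Call a type a \emph{core type} if both its values lie in the first fraction $\eta$ of their intervals. Given any pair of labels, core types have probability at least $1-2\eta$, and their payoffs are within $m^4/2$ of those in the finite auction.

Restrict the auction as follows. Core types must make prescribed bids. Core types of bidder $i$ in $R_r$ must use the high pair if $\hat y^i_r=1$ and the low pair otherwise. All other types are free. A Bayesian game with independent types, finitely many actions and bounded measurable payoffs has a mixed equilibrium \citep{mw}, and the restrictions can be imposed by large penalties. Take an equilibrium of the restricted auction. We show that the restrictions do not bind.

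Bids are prescribed with probability at least $1-2\eta\ge1-m^3$. So Lemma \ref{gain} applies, and with it Lemma \ref{strict}. The regret of a core type from a bid that is not prescribed is at least $\rho^2/4-m^4/2>0$. Its unrestricted best replies are therefore prescribed, and only the choice imposed in $R_r$ remains to be checked.

Consider a link $e$. If $|G_e(Y^j)|$ exceeds a suitable constant times $N^{-4}$, then by Lemma \ref{gain} all of bidder $i$'s core types at $e$ choose the pair indicated by the sign of $G_e(Y^j)$. The left side of \eqref{link} is then at most $4\eta N|G_e(Y^j)|=O(\eta N^3)$. Otherwise it is at most $2N|G_e(Y^j)|=O(N^{-3})$. Thus Lemma \ref{net} applies with $\zeta=O(N^{-3})$. Since $|y^i_r-\hat y^i_r|\le4\eta$ for all $i,r$, we get
\[
\hat y^i_r\,G_r(Y^j)\ge\delta-O(N^{-2})\ge\delta/2 .
\]
By Lemma \ref{gain}, core types in $R_r$ strictly prefer the pair imposed on them. The profile is therefore an equilibrium of $\MM(n,F)$, and the numbers \eqref{read} are within $4\eta\le\delta$ of $(\hat y^1,\hat y^2)$.

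It remains to make this equilibrium monotone and pure. The opponent bids $(0,0)$ with positive probability, so $Q_1$ and $Q_2$ are positive. If $k<k'$ and $Q_1(k)=Q_1(k')$, the bids $k$ and $k'$ almost surely produce the same allocation, and $k'$ is strictly worse. The same holds on object 2. Hence distinct bid pairs that are each optimal for some type have distinct vectors $(Q_1,Q_2)$. These vectors are the slopes of the affine functions $V(b;\cdot)$, so the best reply is unique outside finitely many lines.

By \eqref{D} and \eqref{super}, $V$ is supermodular in bids and has increasing differences in bids and types, as in Lemmas 1 and 2 of \citet{shin}. Every type therefore has a largest best reply, and it is nondecreasing in the type \citep{topkis}. Replacing each strategy by the largest best reply changes it only on a null set. This yields the required monotone pure-strategy equilibrium.
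\end{proof}

\section{Proofs of Theorems 2 and 3}

\subsection{Finding an equilibrium}

\begin{proof}[Proof of Theorem \ref{hard}]
\emph{Hardness.} In a polymatrix game, each player uses one strategy in separate two-player games with all of its neighbors in a graph, and receives the sum of the payoffs. \citet[Theorem 1]{rub} proves that, for some constant $\varepsilon_0\in(0,1)$, it is PPAD-complete to find an $\varepsilon_0$-approximate Nash equilibrium of a bipartite polymatrix game of degree 3 with two actions per player. We may take the payoffs of each two-player game to lie in $[0,1]$.

Given such a game with $d$ players, let player $r$ use its second action with probability $(1+y_r)/2$. The advantage of that action over the first can be written $3g_r$, where $g=\theta+My$ and all entries of $M$ and $\theta$ lie in $[-1,1]$. The player's regret is $\frac32(|g_r|-y_rg_r)$. Let $(y^1,y^2)$ be an $(\varepsilon_0/2)$-equilibrium of the box game $(M,\theta)$. Use $y^1$ on one side of the bipartition and $y^2$ on the other. Since $M_{rs}=0$ when $r$ and $s$ are on the same side, every player's regret is at most $\varepsilon_0$.

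Apply Theorem \ref{sim} with $\delta=\varepsilon_0/2$, the least admissible $N$, and
\[
n=\max\bigl\{3N^{12},\ \lceil(2N^{192})^{1/\kappa}\rceil\bigr\}.
\]
This $n$ is polynomial in $d$, and $n^{-1-\kappa}\le N^{-192}/(2n)$. The numbers \eqref{read} can be computed in polynomial time from the output strategies, so part (a) completes the reduction.

\emph{Membership.} Let $J=\lceil 4n^{1+\kappa}\rceil$, and round values down to multiples of $1/J$. This changes any regret by at most $2/J$. Treat each rounded type of each bidder as a player who receives that type's interim utility. The result is a polymatrix game of polynomial size, and finding an equilibrium of such a game is in PPAD \citep{ey}. Any such equilibrium gives an $n^{-1-\kappa}$-equilibrium of the auction.

\emph{The algorithm.} Consider one first-price auction with i.i.d.\ values from an explicit continuous piecewise polynomial distribution function, uniform tie-breaking, and a finite bid set in $[0,1]$ containing $0$. \citet[Section 3]{fghk} compute in polynomial time a symmetric monotone pure profile in which every value in the support has regret at most a given $\varepsilon'>0$. Apply this to $F$, the bids $0,\frac1n,\dots,1$, and $\varepsilon'=\kappa/(2n)$. In a single auction, bids above $1$ do no better than the bid $0$, so allowing them does not increase regret. Use the resulting strategy on both objects. The last term of \eqref{V} lies in $[0,1/n]$, so every regret is at most $2\varepsilon'+1/n=(1+\kappa)/n$.
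\end{proof}

\subsection{Multiplicity of equilibria}

\begin{proof}[Proof of Theorem \ref{many}]
(a) Let $M$ be the identity, $\theta=0$ and $\delta=\frac12$. All $2^d$ profiles $(y,y)$ with $y\in\{-1,1\}^d$ are $\delta$-strict. Theorem \ref{sim}(b), with the least admissible $N$ and $n=3N^{12}=O(d^{24})$, gives $2^d$ monotone pure-strategy equilibria for which the vectors \eqref{read} are distinct.

(b) The argument is in the style of \citet{gz}. Given a 3-CNF formula with $L$ clauses, form a box game with one coordinate for each variable $X$, each literal $X^+$ and $X^-$, each clause $T$, and one output. In terms of the opponent's vector $y$, set
\[
g_X=y_X,\quad g_{X^\pm}=\pm y_X-\tfrac12,\quad g_T=\tfrac13\Bigl(2+\sum_{\ell\in T}y_\ell\Bigr),\quad g_{\rm out}=\tfrac1L\Bigl(1-L+\sum_Ty_T\Bigr).
\]
Apply Theorem \ref{sim} with $\delta=1/(100L)$ and the least admissible $N$ and $n$. Let $R$ and $\hat b$ be the rectangle and bid pair of the output coordinate.

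Suppose the formula is satisfiable. Let both players set the variables and literals to their truth values, coded as $\pm1$, under a satisfying assignment, and set all other coordinates to $1$. This profile is $\delta$-strict. By Theorem \ref{sim}(b), some monotone pure-strategy equilibrium has $y^1_{\rm out}\ge1-\delta>0$.

Suppose it is unsatisfiable, and take any equilibrium of the auction. By Theorem \ref{sim}(a), the numbers \eqref{read} form a $\delta$-equilibrium, so $g^i_r\le-c<0$ implies $y^i_r\le-1+\delta/c$. Call $X$ true if $y^2_X\ge0$. Some clause $T$ is then false. Each of its literals has $g^1_\ell\le-\frac12$, so $y^1_\ell\le-1+2\delta$. It follows that $g^2_T\le-\frac14$ and $y^2_T\le-1+4\delta$. Finally $g^1_{\rm out}\le-1/(2L)$, and so $y^1_{\rm out}<0$. By \eqref{read}, the probability in question is less than $\frac12$.
\end{proof}

\section{Conclusion}

Unless PPAD can be solved in polynomial time, Shin's existence theorem cannot be strengthened to a fully polynomial approximation scheme, even for additive utility with a constant bonus and i.i.d.\ values. Nor can it be strengthened to uniqueness. A synergy of one bid increment turns two efficiently solvable auctions into a game that can simulate any box game.

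The hard distributions put most of their mass near zero and have many narrow peaks. The basic construction, with $n=3N^{12}$, gives hardness at accuracy $n^{-17}$. Exponents close to one come from increasing $n$, which moves all the peaks toward zero. The proof also uses the bid grid in an essential way. It does not settle the complexity of the problem for densities bounded above and below by constants, for a bonus that stays fixed as the grid is refined, or for continuous bids.

\end{document}
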